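# A Matrix-Free Method for Weakly Gradient Log-Convex Problems and Its Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized multiplicative gradient method maximizes gradient log-convex functions at a data-independent rate, but it needs spectral decompositions. We ask what such problems cost when only matrix-vector products are allowed. We consider objectives $f(\langle V_1,X\rangle,\dots,\langle V_m,X\rangle)$ on the spectraplex, where $V_j\succeq0$, $f$ is $C^2$, concave and logarithmically homogeneous, and each $\ln\nabla_jf-\kappa f$ is convex. The case $\kappa=0$ is gradient log-convexity of $f$. We give a randomized method that finds an $\varepsilon$-optimal matrix with $\tilde O((1+\kappa)\varepsilon^{-3/2})$ products. It solves positive (packing and covering) semidefinite programs in normal form to relative accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-5/2})$ products, each taking linear time, regardless of the width. For $\kappa\le1/\varepsilon$ and dimension at least a fixed polynomial in $1/\varepsilon$, both counts are optimal up to logarithmic factors among methods that return the matrix explicitly.

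## 1 Introduction

Let $F$ be a concave, logarithmically homogeneous function on the spectraplex $\mathcal C:=\{X\in\mathbb S^n_+:\operatorname{tr}X=1\}$. The generalized multiplicative gradient (GMG) method of Zhao [1] maximizes $F$ by iterating

$$X^{t+1}\propto\exp\big(\ln X^t+\ln\nabla F(X^t)\big).\tag{GMG}$$

It extends algorithms for log-optimal investment [2], $D$-optimal design [3] and quantum state tomography [4], and it is defined on every symmetric cone. Zhao proved that if $F$ is *gradient log-convex*, meaning that $\ln\nabla F$ is convex in the cone order, then the average of the first $T$ iterates from $I/n$ has objective gap at most $\ln(n)/T$. For the simplex, Chu and Li [5] recently obtained rates under a different, second-order condition.

Zhao's bound does not involve the data. However, each step of (GMG) takes a matrix logarithm and a matrix exponential, whatever the sparsity of the data. The Frank–Wolfe method needs only matrix-vector products, but its iteration bound for such objectives grows with the barrier parameter [6]. This leaves three questions:

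i) Does gradient log-convexity give a data-independent bound for a method that uses only matrix-vector products?

ii) If so, how many products are needed?

iii) How does this number grow when gradient log-convexity fails by a given amount?

We answer them, up to logarithmic factors, when the objective is a function on the nonnegative orthant composed with a positive linear map. This is the matrix case of the third family of instances in [1, Section 4.4]. The failure of gradient log-convexity is measured by a number $\kappa\ge0$. Theorem 1 shows that $\tilde O((1+\kappa)\varepsilon^{-3/2})$ products suffice. Theorem 2 shows that, for $\kappa\le1/\varepsilon$ and large dimension, $\Omega((1+\kappa)\varepsilon^{-3/2})$ products are needed to write down a solution. Throughout, $\tilde O$ hides powers of the logarithms of $m$, $n$, $1+\kappa$, $1/\varepsilon$ and the inverse failure probability.

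### 1.1 The problem class

Let $V_1,\dots,V_m\in\mathbb S^n_+$ be nonzero. Put $\mathsf AX:=(\langle V_j,X\rangle)_{j=1}^m$, so that $\mathsf A^*s=\sum_js_jV_j$. We study

$$F^*:=\sup\{F(X):=f(\mathsf AX)\ :\ X\in\mathcal C\}.\tag{P}$$

The function $f:\mathbb R^m_{++}\to\mathbb R$ is concave and twice continuously differentiable, has $\nabla f>0$, and satisfies $f(ty)=f(y)+\ln t$ for $t>0$. On the boundary we set $f(y):=\lim_{t\downarrow0}f(y+t\mathbf 1)$, which does not change the supremum. We write $\delta(X):=F^*-F(X)$.

**Definition 1.** Let $\kappa\ge0$. We call $f$ *$\kappa$-weakly gradient log-convex* if $\ln\nabla_jf-\kappa f$ is convex on $\mathbb R^m_{++}$ for every $j\in[m]$.

For $\kappa=0$ this is Zhao's condition, imposed on $f$. Since $-f$ is convex, the condition weakens as $\kappa$ grows.

The basic examples are logarithms of power means. For positive weights $w_j$ that sum to one and $0\neq p\le1$, let

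$$f_p(y):=\frac1p\ln\sum_jw_jy_j^p,\qquad f_0(y):=\sum_jw_j\ln y_j,\qquad f_{-\infty}(y):=\ln\min_jy_j.\tag{1}$$

For finite $p$ we have $\ln\nabla_jf_p=\ln w_j-(1-p)\ln y_j-pf_p$. Hence $f_p$ satisfies Definition 1 with $\kappa=\max\{0,-p\}$. The objectives in [1, Section 4.4] have $0\le p<1$.

A method for (P) is given $f$ and the vector of traces $\mathsf AI$. It accesses the data through *products*, which are evaluations of either of the maps

$$u\mapsto\mathsf A(uu^\top),\qquad(s,u)\mapsto(\mathsf A^*s)\,u.$$

Let $N$ be $n+m$ plus the total number of nonzero entries in the matrices $V_j$, or in factors $B_j$ with $V_j=B_jB_j^\top$. A product takes $O(N)$ operations. We work in real arithmetic, with unit cost for scalar elementary functions and Gaussian samples.

### 1.2 Applications

#### 1.2.1 Positive semidefinite programs

A positive semidefinite program (SDP) in normal form is the dual pair

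$$\min\{\operatorname{tr}Y:\ \mathsf AY\ge\mathbf 1,\ Y\succeq0\},\qquad\max\{\mathbf 1^\top x:\ \mathsf A^*x\preceq I,\ x\ge0\}.\tag{2}$$

After scaling, the first problem is (P) with $f=f_{-\infty}$. A solver for (2) is *width-independent* if its cost does not depend on the magnitudes of the $V_j$.

Jain and Yao [7] gave the first such solver with polylogarithmically many iterations. The methods of [8, 9] take $\tilde O(\varepsilon^{-3})$ iterations and $\tilde O(N\varepsilon^{-6})$ time. The best nearly linear bound that we know of is $\tilde O(N\varepsilon^{-5})$; see [10, 11]. Chebyshev approximation of the matrix exponential, as in [12], would save a further factor $\varepsilon^{-1/2}$.

Corollary 1 gives time $\tilde O(N\varepsilon^{-5/2})$. By Theorem 2, the exponent $5/2$ is optimal for product-based methods that return $Y$ explicitly.

#### 1.2.2 Quantum state tomography

Maximum-likelihood tomography is (P) with $f=f_0$ and Hermitian matrices $V_j$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ turns each form $u^HV_ju$ into a real positive semidefinite form. Both spectraplexes are convex hulls of rank-one projectors, so $\mathsf A(\mathcal C)$ is unchanged and our results apply.

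For $m$ rank-one measurements, Theorem 1 gives time $\tilde O(mn\,\varepsilon^{-3/2})$, which is nearly linear in the input size. With classical matrix multiplication, (GMG) takes $\tilde O((mn^2+n^3)/\varepsilon)$, and the stochastic method of [13] takes $\tilde O(n^3/\varepsilon^2)$.

The other matrix application in [1], the relaxation of the Boolean quadratic problem, has $f=f_{1/2}$ up to a constant. It is covered with $\kappa=0$ when a factor of the cost matrix is given. For this relaxation Lee and Padmanabhan [12] obtained the exponent $7/2$, with an additive error guarantee and without needing a factor.

### 1.3 Related techniques

Like Hazan's method [14], ours adds a low-rank matrix at each step. The factor of this matrix solves a subproblem of Burer–Monteiro type [15]. The potential function uses powers of a resolvent, as in spectral sparsification [16, 17]. Gaussian sketches of constant rank were used for online learning in [18, 19].

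The new ingredient is that the step is implicit, so that the gradient reacts to the random sketch within the step. Definition 1 makes the subproblem smooth and strongly convex. Together with Stein's identity [20], it also ensures that a step fitted to four random vectors controls the whole spectrum of the gradient in expectation.

The lower bound uses the standard conditioning argument for Gaussian matrices (see [21]) and the delocalization of their top eigenspaces (as in [22]). Proposition 4 is related to the numerical radius bound for nilpotent contractions in [23].

## 2 Background

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. In Sections 2 and 3, $f$ is $\kappa$-weakly gradient log-convex. By subtracting a constant from $f$, we assume that $F(I)=0$. Since $F$ is monotone, this gives $F^*\le0$.

### 2.1 A rescaled gradient

Set $k:=1+\kappa$. For $y>0$ and $X\succ0$, define

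$$g(y):=\tfrac1ke^{-kf(y)},\qquad s(y):=-\nabla g(y)=e^{-kf(y)}\nabla f(y),$$

$$G(X):=g(\mathsf AX),\qquad M(X):=-\nabla G(X)=\mathsf A^*s(\mathsf AX).$$

The function $g$ is convex, decreasing and homogeneous of degree $-k$. The maps $s$ and $M$ are homogeneous of degree $-k-1$.

**Lemma 1.**

i) Each $s_j$ is convex and nonincreasing in every coordinate. In particular, $X'\succeq X\succ0$ implies $0\preceq M(X')\preceq M(X)$.

ii) Let $H:=\nabla^2g(y)$. If $b,c\ge0$ and $\omega_j^2\le b_jc_j$ for all $j$, then $0\le\omega^\top H\omega\le c^\top Hb$.

*Proof.* The function $\ln s_j=(\ln\nabla_jf-\kappa f)-f$ is convex, and hence so is $s_j$. For $b>0$, the convex function $t\mapsto s_j(y+tb)=t^{-k-1}s_j(b+y/t)$ tends to zero as $t\to\infty$. It is therefore nonincreasing. By continuity the same holds for $b\ge0$, which proves i).

It follows that the positive semidefinite matrix $H$ has nonnegative entries. Now ii) follows from $|\omega_i\omega_j|\le(b_ic_j+b_jc_i)/2$. □

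We also use the scalars

$$\tau(X):=\operatorname{tr}X,\qquad a(X):=e^{-kF(X)}=kG(X),\qquad a^*:=e^{-kF^*/(k+1)}\ge1.$$

**Lemma 2.** Let $X\succ0$. Then

i) $\delta(X)\le\ln\lambda_{\max}(\nabla F(X))$;

ii) $G(X)+\tau(X)\ge(1+1/k)\,a^*$;

iii) if $M(X)\preceq I$, then $a(X)\le a^*$.

*Proof.* Part i) is the growth bound of [1, Proposition 3]. Indeed, concavity and $\langle\nabla F(X),X\rangle=1$ give $F(Y)+\ln t\le F(X)+t\langle\nabla F(X),Y\rangle-1$ for $Y\in\mathcal C$ and $t>0$. Take $t=1/\lambda_{\max}(\nabla F(X))$.

For ii), the inequality $F(X)\le F^*+\ln\tau(X)$ says that $a(X)\tau(X)^k\ge(a^*)^{k+1}$. Apply the weighted AM–GM inequality.

For iii), we have $\nabla F(X)\preceq e^{kF(X)}I$, so i) gives $F^*\le(k+1)F(X)$. □

### 2.2 Standard tools

**Stein's identity** [20]. If $z\sim\mathcal N(0,\Sigma)$ and $u:\mathbb R^n\to\mathbb R^n$ is $C^1$ with bounded Jacobian $Du$, then $\mathbb E\langle z,u(z)\rangle=\mathbb E\operatorname{tr}(\Sigma\,Du(z))$.

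**Accelerated gradient method** [24, Section 2.2]. Suppose that the Hessian of a function lies between $\mu I$ and $3I$ everywhere, where $0<\mu\le1$. Then $O(\mu^{-1/2}\ln(2r/\mu))$ gradient evaluations reduce the distance to the minimizer by any given factor $r\ge1$.

**Chebyshev interpolation** [25, Theorem 8.2]. Suppose that a function is analytic and bounded by $B$ inside the Bernstein ellipse with parameter $\varrho>1$ around an interval. Then its Chebyshev interpolant of degree $d$ has error at most $4B\varrho^{-d}/(\varrho-1)$ on that interval.

## 3 A matrix-free method and its complexity analysis

### 3.1 The method

Fix an accuracy $\varepsilon\in(0,1]$ and a failure probability $\rho\in(0,1)$. Put $\ell:=\ln(2nk/(\varepsilon\rho))$ and

$$\gamma:=\frac\varepsilon4,\qquad\mu:=\frac\varepsilon{128},\qquad L:=\Big\lceil\log_2\frac1\mu\Big\rceil,\qquad q:=\Big\lceil\log_2\frac{nk}{\rho\mu^3}\Big\rceil,\qquad\nu:=2q+1,$$

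$$\eta:=\frac{\mu}{6k\nu},\qquad T:=\Big\lceil\frac{12}\eta\ln\frac{9n}{\rho\gamma}\Big\rceil,\qquad\beta:=\eta^2(1-\eta)^{T/2}.$$

Then $q\ge21$ and $k\eta\le10^{-4}$. Both $q$ and $\ln(1/\beta)$ are $O(\ell)$, and $T=O(k\ell^2/\varepsilon)$.

When $M(X)\prec I$, define

$$R(X):=2\mu\,(I-M(X))^{-1},\qquad\Psi(X):=\operatorname{tr}R(X)^\nu.$$

We call $X\succ0$ *safe* if $M(X)\preceq(1-\mu)I$. If $M(X)\prec I$ and $\Psi(X)\le2^\nu$, then $X$ is safe.

Finally, let $t_i:=2^{-i}$, and for $U\in\mathbb R^{n\times4}$ define

$$h_X(U):=\frac12\|U\|_F^2+\frac14\sum_{i=0}^{L-1}G(X+t_iUU^\top).$$

The method starts at $X^0:=2I$. Iteration $t=0,\dots,T$ consists of three steps.

1. If $\tau(X^t)\le(1+\varepsilon)\,a(X^t)$, return $\hat X:=X^t/\tau(X^t)$. Otherwise, if $t=T$, report failure.
2. Draw $\Xi\in\mathbb R^{n\times4}$ with independent standard Gaussian entries. It defines
$$Z:=R(X^t)^q\,\Xi,\qquad U:=\arg\min_{U'}\ \{h_{X^t}(U')-\langle Z,U'\rangle\}.\tag{3}$$
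3. Compute $\tilde U$ with $\|\tilde U-U\|_F\le\beta$, and set $X^{t+1}:=(1-\eta)(X^t+\tilde U\tilde U^\top)$.

We will show that (3) is well defined at safe points and that Step 3 is cheap there. A run that enters Step 2 at an unsafe point is counted as a failure.

The matrix $X^t$ is never formed. The method stores $\mathsf AX^t$, $\tau(X^t)$ and the factors $\tilde U$.

The two parts of the update have opposite effects. Multiplication by $1-\eta$ lowers the trace and raises $M$. The rank-four term pushes down the eigenvalues of $M$ that approach one.

### 3.2 Two inequalities for the implicit step

**Proposition 1.** Let $X$ be safe, let $Z$ and $U$ be given by (3) at $X$, and put $X':=X+UU^\top$. Then

$$G(X)-G(X')\ge\|U\|_F^2-\langle Z,U\rangle,\tag{4}$$

$$\mathbb E\langle Z,U\rangle\ge\mu^{-1}\,\mathbb E\,\Psi(X').\tag{5}$$

By (4), the step raises $G+\tau$ by at most $\langle Z,U\rangle$. By (5), the same quantity bounds the new potential. The proof rests on the following curvature bounds. We view $\nabla^2h_X(U)$ as a $4\times4$ array of $n\times n$ blocks, indexed by the columns $u_1,\dots,u_4$ of $U$.

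**Lemma 3.** Let $X$ be safe, let $U\in\mathbb R^{n\times4}$ be arbitrary, and put $K:=\nabla^2h_X(U)$. Then

$$\mu I\preceq K\preceq3I\qquad\text{and}\qquad\frac14\sum_{l=1}^4K_{ll}\preceq2\big(I-M(X+UU^\top)\big).\tag{6}$$

*Proof.* Write $y:=\mathsf AX$ and $b:=\mathsf A(UU^\top)$, and put

$$H_i:=\nabla^2g(y+t_ib),\qquad M_i:=M(X+t_iUU^\top),\qquad\bar M:=\sum_{i=0}^{L-1}\frac{t_i}2M_i.$$

By Lemma 1, $0\preceq M_0\preceq\dots\preceq M_L\preceq(1-\mu)I$. Hence $0\preceq\bar M\preceq(1-\mu)I$.

For a direction $E\in\mathbb R^{n\times4}$, let $\omega_j:=\langle U,V_jE\rangle$. Differentiation gives

$$\nabla h_X(U)=(I-\bar M)U,\qquad K[E,E]=\langle I-\bar M,EE^\top\rangle+\sum_{i=0}^{L-1}t_i^2\,\omega^\top H_i\omega.\tag{7}$$

In particular, $K\succeq\mu I$.

The convexity of each $s_j$ gives $s(y+t_{i+1}b)\ge s(y+t_ib)+\frac{t_i}2H_ib$. Multiplying by $c:=\mathsf A(EE^\top)\ge0$, we get

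$$t_i^2\,c^\top H_ib\le2t_i\langle M_{i+1}-M_i,EE^\top\rangle.\tag{8}$$

By Cauchy–Schwarz, $\omega_j^2\le b_jc_j$. Lemma 1 ii) and (8) therefore bound the sum in (7) by $2\langle M_L-M_0,EE^\top\rangle\le2\|E\|_F^2$. Thus $K\preceq3I$.

Now fix $v\in\mathbb R^n$ and consider the four directions $E=ve_l^\top$. They share the vector $c=\mathsf A(vv^\top)$. The corresponding vectors $\omega^l$ satisfy $(\omega^l_j)^2\le b^l_jc_j$, where $b^l:=\mathsf A(u_lu_l^\top)$. Since $\sum_lb^l=b$, Lemma 1 ii) gives $\sum_l(\omega^l)^\top H_i\omega^l\le c^\top H_ib$. Averaging (7) over $l$ and using (8), we obtain

$$\frac14\sum_lK_{ll}\preceq I-\bar M+\sum_{i=0}^{L-1}\frac{t_i}2(M_{i+1}-M_i)=I+\sum_{i=0}^{L-1}(t_{i+1}M_{i+1}-t_iM_i)=I-M_0+t_LM_L.$$

Finally, $t_LM_L\preceq\mu I\preceq I-M_0$. □

The telescoping sum in this proof is the reason for using four columns and dyadic scales.

*Proof of Proposition 1.* By Lemma 3, the minimizer $U$ exists and is unique. By (7), it satisfies $(I-\bar M)U=Z$. Since $M(X+tUU^\top)\succeq M_i$ for $t\le t_i$,

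$$G(X)-G(X')=\int_0^1\langle M(X+tUU^\top),UU^\top\rangle\,dt\ge\langle\bar M,UU^\top\rangle=\|U\|_F^2-\langle Z,U\rangle.$$

This is (4).

The map $Z\mapsto U$ is the inverse of $\nabla h_X$. It is $C^1$, with Jacobian $J=K^{-1}\preceq\mu^{-1}I$. Write $R:=R(X)$ and $R':=R(X')$. The Schur complement formula gives $J_{ll}\succeq K_{ll}^{-1}$. Matrix inversion is convex and order-reversing, so (6) yields

$$\sum_lJ_{ll}\succeq4\Big(\frac14\sum_lK_{ll}\Big)^{-1}\succeq2\,(I-M(X'))^{-1}=\mu^{-1}R'.$$

The columns of $Z$ are independent with law $\mathcal N(0,R^{2q})$. Applying Stein's identity to each column,

$$\mathbb E\langle Z,U\rangle=\mathbb E\sum_l\operatorname{tr}(R^{2q}J_{ll})\ge\mu^{-1}\,\mathbb E\operatorname{tr}(R^{2q}R').$$

Lemma 1 gives $R\succeq R'$. If $v$ is a unit eigenvector of $R'$ with eigenvalue $\lambda$, then Jensen's inequality gives $v^\top R^{2q}v\ge(v^\top Rv)^{2q}\ge\lambda^{2q}$. Summing over an eigenbasis shows that $\operatorname{tr}(R^{2q}R')\ge\Psi(X')$. This proves (5). □

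### 3.3 A potential function

For $X\succ0$ with $M(X)\prec I$, define

$$D(X):=G(X)+(1-\gamma)\tau(X)-\Big(1+\frac1k-3\gamma\Big)a^*,\qquad\Lambda(X):=D(X)+\frac{\Psi(X)}{2\mu}.$$

By Lemma 2 ii) and $k\ge1$, we have $G+(1-\gamma)\tau\ge(1+1/k-2\gamma)a^*$. Therefore

$$\Lambda(X)\ge D(X)\ge\gamma a^*\ge\gamma.\tag{9}$$

**Proposition 2.** Suppose that $t<T$, that $X^t$ is safe, and that the test in Step 1 fails. Then $M(X^{t+1})\prec I$ for every $\Xi$, and, conditionally on the past,

$$\mathbb E\,\Lambda(X^{t+1})\le(1-\eta/12)\,\Lambda(X^t).$$

*Proof.* Write $X:=X^t$, $X':=X+UU^\top$ and $X^+:=X^{t+1}$. The symbols $a,\tau,D,\Psi$ without an argument refer to $X$.

We first use the failed test, which says that $\tau-a>4\gamma a$. By Lemma 2 iii),

$$D\le(1-\gamma)(\tau-a)+2\gamma a\le\tfrac32(\tau-a).$$

Since $\gamma\le1/4$, it follows that

$$(1-\gamma)\tau-(1+\gamma)a=(1-\gamma)(\tau-a)-2\gamma a\ge\tfrac14(\tau-a)\ge D/6.\tag{10}$$

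Next we compare $X^+$ with $X'$. Since $X\succeq(1-\eta)^TI$, every vector $v$ satisfies $\|(\tilde U-U)^\top v\|\le\eta^2\|X^{1/2}v\|$. The triangle inequality for the vectors $(X^{1/2}v,\tilde U^\top v)$ and $(X^{1/2}v,U^\top v)$ then gives

$$X^+\succeq\theta X',\qquad\text{where }\theta:=(1-\eta)(1-\eta^2)^2.$$

We have $\ln(1/\theta)\le\eta+4\eta^2$. As $k\eta\le10^{-4}$,

$$\theta^{-k}\le1+k\eta(1+7k\eta)\le1+k\eta(1+\gamma),\qquad\theta^{-k-1}\le1+3k\eta=1+\frac\mu{2\nu}.$$

By monotonicity and homogeneity, $M(X^+)\preceq M(X')+\frac\mu{2\nu}I$. Since $X'$ is safe,

$$I-M(X^+)\succeq\Big(1-\frac1{2\nu}\Big)(I-M(X'))\succ0,\qquad\text{and hence}\qquad\Psi(X^+)\le2\Psi(X').\tag{11}$$

In the same way, using $kG(X')\le a$, we get $G(X^+)\le G(X')+\eta(1+\gamma)a$. Moreover,

$$(1-\eta)\|\tilde U\|_F^2\le\|U\|_F^2+\beta^2/\eta\le\|U\|_F^2+\eta^3,$$

so $\tau(X^+)\le(1-\eta)\tau+\|U\|_F^2+\eta^3$. Combining these bounds with (4) and (10),

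$$\begin{aligned}D(X^+)&\le(1-\eta/6)D+\langle Z,U\rangle-\gamma\|U\|_F^2+\eta^3\\&\le(1-\eta/6)D-\langle Z,U\rangle+\gamma^{-1}\|Z\|_F^2+\eta^3.\end{aligned}\tag{12}$$

The second step uses $2\langle Z,U\rangle\le\gamma\|U\|_F^2+\gamma^{-1}\|Z\|_F^2$.

We now take expectations. By (5) and (11), $\mathbb E\langle Z,U\rangle\ge\mathbb E\Psi(X^+)/(2\mu)$. Every $\lambda\ge0$ satisfies $\lambda^{2q}\le2(\lambda^\nu+2^{-\nu})$, as one sees by comparing $\lambda$ with $1/2$. Thus

$$\mathbb E\|Z\|_F^2=4\operatorname{tr}R(X)^{2q}\le8(\Psi+n2^{-\nu}).$$

Since $\gamma=32\mu$, inequality (12) gives

$$\mathbb E\,\Lambda(X^+)\le(1-\eta/6)D+\frac\Psi{4\mu}+\eta^3+\frac{n2^{-\nu}}{4\mu}.$$

The choice of $q$ ensures that $2^\nu\ge2\nu nk/\mu^3$. Each of the last two terms is therefore at most $\eta\mu\le\eta\gamma/24$. By (9), their sum is at most $\eta D/12$, and the claim follows. □

### 3.4 Complexity analysis

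It remains to bound the cost of one step.

**Lemma 4.** If $X^t$ is safe, Step 3 can be carried out with $O\big(\varepsilon^{-1/2}(\ell+\ln(1+\|\Xi\|_F))\big)$ products. For each product, it uses $O(L)$ evaluations of $f$ and $\nabla f$ and $O(n+mL)$ other operations.

*Proof.* The spectrum of $M(X^t)$ lies in $[0,1-\mu]$. The Bernstein ellipse around this interval through the point $1-\mu/2$ has parameter at least $1+\sqrt\mu$. Inside it, the function $z\mapsto(2\mu/(1-z))^q$ is bounded by $4^q$. A Chebyshev interpolant whose degree has the stated order therefore gives $\tilde Z$ with $\|\tilde Z-Z\|_F\le\mu\beta/2$.

By Lemma 3, the map $Z\mapsto U$ is $\mu^{-1}$-Lipschitz, and it sends $0$ to $0$. So the minimizer for $\tilde Z$ is within $\beta/2$ of $U$, and its norm is at most $1+2^q\|\Xi\|_F/\mu$. The accelerated gradient method, started at zero, comes within $\beta/2$ of this minimizer in the stated number of steps.

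By (7), one gradient needs four products to form $\mathsf A(UU^\top)$, then $L$ evaluations of $s$, and then four products to form $\bar MU$. Four more products update $\mathsf AX^t$. □

**Theorem 1.** Let $f$ be $\kappa$-weakly gradient log-convex, $\varepsilon\in(0,1]$ and $\rho\in(0,1)$. With probability at least $1-\rho$, the method uses

$$O\Big((1+\kappa)\,\varepsilon^{-3/2}\ln^3\frac{2n(1+\kappa)}{\varepsilon\rho}\Big)$$

products and returns $\hat X\in\mathcal C$ such that

$$\nabla F(\hat X)\preceq(1+\varepsilon)I\qquad\text{and}\qquad\delta(\hat X)\le\varepsilon.$$

The output has the form $\hat X=\alpha I+BB^\top$, where $B$ has $O((1+\kappa)\ell^2/\varepsilon)$ columns.

*Proof.* By homogeneity, $\langle M(X^0),X^0\rangle=a(X^0)=2^{-k}$. Hence $M(X^0)\preceq I/4$, $\|R(X^0)\|\le4\mu$ and $\Lambda(X^0)\le3n$.

Let $\sigma$ be the first $t\le T$ at which either the test in Step 1 passes or $\Psi(X^t)>2^\nu$. Put $\sigma:=\infty$ if there is no such $t$. All iterates before time $\sigma$ are safe. By Proposition 2, $M(X^t)\prec I$ for all $t\le\min\{\sigma,T\}$, and

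$$\mathbb E\big[\Lambda(X^T)\mathbf 1_{\sigma>T}\big]\le3n\,(1-\eta/12)^T,\qquad\mathbb E\,\Lambda(X^{\min\{\sigma,T\}})\le3n.$$

The first bound and (9) give $\mathbb P(\sigma>T)\le\rho/3$. The second gives

$$\mathbb P\big(\sigma\le T,\ \Psi(X^\sigma)>2^\nu\big)\le6\mu n2^{-\nu}\le\rho/3.$$

By Markov's inequality, all $T$ Gaussian samples satisfy $\|\Xi\|_F^2\le12nT/\rho$, except with probability $\rho/3$.

Outside these three events, the method stops at time $\sigma\le T$. By Lemma 4, it uses $O(T\ell\varepsilon^{-1/2})$ products. At the stopping time,

$$\nabla F(\hat X)=\frac{\tau(X^\sigma)}{a(X^\sigma)}\,M(X^\sigma)\preceq(1+\varepsilon)I.$$

Lemma 2 i) now gives $\delta(\hat X)\le\varepsilon$. Each iteration adds four columns to $B$. □

**Corollary 1** (Positive SDPs). Let $\varepsilon\in(0,1]$ and $\rho\in(0,1)$. With probability at least $1-\rho$, one can compute feasible points $Y$ and $x$ of (2) with $\operatorname{tr}Y\le e^{2\varepsilon}\,\mathbf 1^\top x$, using

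$$O\big(\varepsilon^{-5/2}\ln^4(2mn/(\varepsilon\rho))\big)$$

products and $\tilde O(N\varepsilon^{-5/2})$ operations in total. The matrix $Y$ is returned as a multiple of $I$ plus a factored matrix of rank $\tilde O(\varepsilon^{-2})$.

*Proof.* Apply Theorem 1 to $f=f_{-\kappa}$ with equal weights and $\kappa:=\ln(2m)/\varepsilon$. Let $y:=\mathsf A\hat X$, and put

$$Y:=\hat X/\min_jy_j,\qquad x:=\nabla f(y)/(1+\varepsilon).$$

The matrix $Y$ is feasible by construction. The vector $x$ is feasible because $\mathsf A^*\nabla f(y)=\nabla F(\hat X)$. By Jensen's inequality,

$$\mathbf 1^\top\nabla f(y)=\frac{\sum_jy_j^{-\kappa-1}}{\sum_jy_j^{-\kappa}}\ge\Big(\frac1m\sum_jy_j^{-\kappa}\Big)^{1/\kappa}\ge\frac{e^{-\varepsilon}}{\min_jy_j}=e^{-\varepsilon}\operatorname{tr}Y.$$

An evaluation of $f$ and $\nabla f$ takes $O(m)$ operations. □

**Remark 1.** The same smoothing handles the minimum of any $r$ functions $f^1,\dots,f^r$ that satisfy Definition 1 with $\kappa=0$. For $\kappa>0$, the function $f:=-\kappa^{-1}\ln\sum_ie^{-\kappa f^i}$ is within $\ln(r)/\kappa$ of $\min_if^i$. It is $\kappa$-weakly gradient log-convex, because $e^{-\kappa f}\nabla_jf=\sum_ie^{-\kappa f^i}\nabla_jf^i$ is a sum of log-convex functions. So $\tilde O(\varepsilon^{-5/2}\ln(2r))$ products suffice for such maximin problems.

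## 4 Problem instances attaining the bound

In this section a method may be randomized and may compute without limit between products. Its output is a matrix in $\mathcal C$, of any rank, determined by its input, its random choices and the answers it has received.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le c_0$ and $p\in[-\infty,1/2]$, and let $n\ge2\varepsilon^{-8}$ be even. Then there are $m\le(n+1)^8+1$ and weights $w_1,\dots,w_m$ such that the following holds for (P) with $f=f_p$. If a method uses at most $Q$ products and, for all data $V_1,\dots,V_m$, returns $X$ with $\delta(X)\le\varepsilon$ with probability at least $1/2$, then

$$Q\ge c_0\min\{1-p,\ 1/\varepsilon\}\ \varepsilon^{-3/2}.$$

This remains true if each product reveals all the vectors $V_1u,\dots,V_mu$.

Taking $p=-\kappa$ matches Theorem 1 for $0\le\kappa\le1/\varepsilon$. Taking $p=-\infty$ matches Corollary 1. Both $m$ and $n$ can be polynomial in $1/\varepsilon$, and then the remaining gap is a power of $\ln(1/\varepsilon)$.

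### 4.1 The instances

By Carathéodory's theorem, there is a probability measure on the sphere of radius $\sqrt n$ in $\mathbb R^n$ that has at most $(n+1)^8$ atoms and the same moments as the uniform measure up to degree eight. Let its atoms be $v_1,\dots,v_{m-1}$, with masses $\pi_j>0$.

Put $d:=n/2$. Let $W$ be a $d\times d$ matrix from the Gaussian orthogonal ensemble, with entry variance $1/d$ off the diagonal and $2/d$ on it. Define $\widetilde W:=W\oplus(-W)$ and

$$V_j:=v_jv_j^\top,\quad w_j:=\frac{\pi_j}2\quad(j<m),\qquad V_m:=\frac{3I+\widetilde W}5,\quad w_m:=\frac12.$$

The vector $\mathsf AI$ does not depend on $W$. Each product can be answered by two multiplications with $W$. We write $\bar k:=\min\{1-p,1/\varepsilon\}$.

**Proposition 3.** With probability tending to one as $\varepsilon\to0$, uniformly in $p$ and $d\ge\varepsilon^{-8}$, we have $V_m\succ0$, and every $X\in\mathcal C$ with $\delta(X)\le\varepsilon$ satisfies

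$$\langle\widetilde W,X\rangle\ge2-70\varepsilon\qquad\text{and}\qquad\|X\|_F^2\le2000\,\varepsilon/\bar k.\tag{13}$$

*Proof.* We first show that $F^*\ge-\varepsilon$. By eigenvalue rigidity [26, Theorem 2.2], with probability tending to one, each eigenvalue of $W$ is within $d^{-1/2}$ of the corresponding quantile of the semicircle law on $[-2,2]$. Let $r:=\lceil\sqrt d\rceil$. The $r$ extreme quantiles on each side are within $O(d^{-1/3})$ of $\pm2$. So for small $\varepsilon$, we have $\|W\|\le2+\varepsilon$, and each of $W$ and $-W$ has $r$ eigenvalues above $2-\varepsilon$.

Let $\Pi_\pm$ project onto the top $r$ eigenvectors of $\pm W$. Each has a uniformly distributed range. By [27, Lemma 2.2], every fixed unit vector $u$ satisfies

$$\mathbb P\big(\|\Pi_\pm u\|^2\le(1-\varepsilon/2)\,r/d\big)\le e^{-r\varepsilon^2/16}\le e^{-d^{1/4}/16}.$$

Take a union bound over the two halves of all the $v_j$. With probability tending to one, the matrix $X^\circ:=(\Pi_+\oplus\Pi_-)/(2r)\in\mathcal C$ satisfies $\mathsf AX^\circ\ge(1-\varepsilon/2)\mathbf 1$. Hence $F^*\ge-\varepsilon$.

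Now let $\delta(X)\le\varepsilon$, and put $y:=\mathsf AX$ and $\bar p:=1-\bar k\ge p$. The power mean inequality gives $f_{\bar p}(y)\ge f_p(y)\ge-2\varepsilon$.

Define $\psi(z):=(1-z^{\bar p})/\bar p$, with $\psi(z):=-\ln z$ if $\bar p=0$. This function is convex and decreasing. It has $\psi(1)=0$, $\psi'(1)=-1$, and $\psi''\ge\bar k$ on $(0,1]$. Using $-\bar p\le1/\varepsilon$, we obtain

$$\sum_jw_j\Big(1-y_j+\frac{\bar k}2(1-y_j)_+^2\Big)\le\sum_jw_j\psi(y_j)\le\psi(e^{-2\varepsilon})=\int_0^{2\varepsilon}e^{-\bar pt}\,dt\le7\varepsilon.\tag{14}$$

Let $Y:=X-I/n$. Draw $v$ from $\pi$, and put $\chi:=v^\top Yv=v^\top Xv-1$. Its first four moments are the same as for $v$ uniform on the sphere. In particular, $\mathbb E\chi=0$.

For a standard Gaussian vector $\xi$, since $\operatorname{tr}Y=0$,

$$\mathbb E(\xi^\top Y\xi)^2=2\|Y\|_F^2,\qquad\mathbb E(\xi^\top Y\xi)^4=12\|Y\|_F^4+48\operatorname{tr}Y^4\le60\|Y\|_F^4.$$

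The length and direction of $\xi$ are independent. It follows that

$$\mathbb E\chi^2=\frac{2\|Y\|_F^2}{1+2/n}\ge\|Y\|_F^2,\qquad\mathbb E\chi^4\le15\,(\mathbb E\chi^2)^2.$$

By Hölder's inequality, $\mathbb E|\chi|\ge(\mathbb E\chi^2)^{3/2}/(\mathbb E\chi^4)^{1/2}\ge\|Y\|_F/4$. Since $\chi$ has mean zero, $\mathbb E(-\chi)_+^2\ge(\mathbb E|\chi|/2)^2\ge\|Y\|_F^2/64$. Thus (14) yields

$$\frac{1-y_m}2+\frac{\bar k}{256}\|Y\|_F^2\le7\varepsilon.$$

This gives $y_m\ge1-14\varepsilon$, which is the first part of (13). As $y_m\le1+\varepsilon$, it also gives $\|Y\|_F^2\le1920\varepsilon/\bar k$. The second part follows from $\|X\|_F^2=\|Y\|_F^2+1/n$. □

### 4.2 The information revealed by products

**Lemma 5.** Let $d\ge\varepsilon^{-8}$. Suppose that a deterministic procedure makes $r\le\varepsilon^{-5/2}$ adaptive queries $x\mapsto Wx$ and returns a symmetric matrix $Y$ with $\|Y\|_F\le1$. With probability $1-O(\varepsilon)$, there is a nilpotent matrix $S$ such that

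$$\operatorname{rank}S\le r,\qquad\|S\|\le1+\varepsilon,\qquad\langle W,Y\rangle\le2\langle S,Y\rangle+2\varepsilon.$$

*Proof.* We may assume that the queries $x_1,\dots,x_r$ are orthonormal. Put

$$P_t:=I-\sum_{i\le t}x_ix_i^\top,\qquad\alpha_t:=x_t^\top Wx_t,\qquad z_t:=P_tWx_t.$$

Then

$$P_{t-1}WP_{t-1}=\alpha_tx_tx_t^\top+z_tx_t^\top+x_tz_t^\top+P_tWP_t.\tag{15}$$

By symmetry of $W$, the only new information in the $t$-th answer is $(\alpha_t,z_t)$. Orthogonal invariance and induction on $t$ show that, given the first $t-1$ answers, the quantities $\alpha_t$, $z_t$ and $P_tWP_t$ are independent. The first two have laws $\mathcal N(0,2/d)$ and $\mathcal N(0,P_t/d)$. The third is distributed as $P_tW'P_t$ for a fresh copy $W'$ of $W$.

Let $S:=\sum_tz_tx_t^\top$. Since $\langle x_i,z_t\rangle=0$ for $i\le t$, this matrix is nilpotent. Its norm equals that of $\Gamma:=[z_1,\dots,z_r]$. We have $\mathbb E\langle z_i,z_t\rangle^2\le1/d$ for $i\ne t$, and $\mathbb E(\|z_t\|^2-1)^2\le2/d+r^2/d^2\le3/d$. Therefore

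$$\mathbb E\|\Gamma^\top\Gamma-I\|_F^2\le3r^2/d\le3\varepsilon^3,$$

and $\|S\|\le1+\varepsilon$ with probability at least $1-3\varepsilon$.

Summing (15) over $t$ gives

$$\langle W,Y\rangle=2\langle S,Y\rangle+\sum_t\alpha_t\,x_t^\top Yx_t+\langle P_rWP_r,Y\rangle.$$

The middle term is at most $\|\alpha\|_2$, and $\mathbb E\|\alpha\|_2^2=2r/d$. Given all the answers, the last term is a centered Gaussian of variance at most $2/d$. Each is therefore at most $\varepsilon$ with probability $1-O(\varepsilon)$. □

The last ingredient is a deterministic inequality, which we prove in Section 5.

**Proposition 4.** Let $S$ be nilpotent with $\|S\|\le1$, and let $0<\vartheta\le1/2$. If $X\in\mathcal C$ satisfies $\langle S,X\rangle\ge1-\vartheta^2/2$, then

$$\vartheta\,\operatorname{rank}(S)\,\|X\|_F^2\ge2^{-12}.$$

*Proof of Theorem 2.* Since $\bar k\le1/\varepsilon$, we may assume that $2Q\le\varepsilon^{-5/2}$. Run the method on the random instance of Section 4.1. If it fails to return a point of $\mathcal C$ within $Q$ products, let its output be $I/n$.

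Let $X_{11}$ and $X_{22}$ be the diagonal blocks of the output $X$. Then $Y:=X_{11}-X_{22}$ satisfies $\|Y\|_F\le1$ and $\langle W,Y\rangle=\langle\widetilde W,X\rangle$. Conditionally on the random choices of the method, Lemma 5 applies with $r=2Q$.

For small $\varepsilon$, there is thus an outcome in which the method succeeds and the conclusions of Proposition 3 and Lemma 5 both hold. In this outcome, the matrix $\widetilde S:=(S\oplus(-S))/(1+\varepsilon)$ is a nilpotent contraction of rank at most $4Q$, and

$$\langle\widetilde S,X\rangle\ge\frac{1-36\varepsilon}{1+\varepsilon}\ge1-37\varepsilon.$$

Proposition 4 with $\vartheta=\sqrt{74\varepsilon}$, together with (13), gives

$$\sqrt{74\varepsilon}\cdot4Q\cdot2000\,\varepsilon/\bar k\ge2^{-12}.$$

This proves the theorem. □

**Remark 2.** The rank in Theorem 1 is also optimal up to logarithms on these instances. Suppose that $X=\alpha I+BB^\top$, with $\alpha\ge0$, satisfies (13). Since $\operatorname{tr}\widetilde W=0$ and $\|\widetilde W\|\le2+\varepsilon$, we have $\|B\|_F^2\ge1/2$ for small $\varepsilon$. Hence $\operatorname{rank}B\ge\bar k/(8000\varepsilon)$.

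**Remark 3.** Theorem 2 concerns methods that return the matrix. It makes no claim about estimating only $F^*$, computing only the vector $x$ in (2), or describing $X$ by a formula whose evaluation needs further products.

## 5 Proof of Proposition 4

Let $B:=X^{1/2}$ and $C:=SB$. Then $\|B\|_F=1$, $\|C\|_F\le1$, and

$$\|B-C\|_F^2\le2-2\langle S,X\rangle\le\vartheta^2.$$

Consequently,

$$\|C\|_F\ge\tfrac12,\qquad\|C-SC\|_F=\|S(B-C)\|_F\le\vartheta,\qquad\|CC^\top\|_F=\|SXS^\top\|_F\le\|X\|_F.\tag{16}$$

From now on we work in the range of $S$. This subspace has dimension $r:=\operatorname{rank}S$ and contains the columns of $C$. The restriction $S_0$ of $S$ to it is a nilpotent contraction. Put $\lambda:=1-\vartheta$ and $\Omega:=(I-\lambda S_0)^{-1}$. Then $\|\Omega\|\le1/\vartheta$, and nilpotency gives $\operatorname{tr}\Omega=r$. Direct multiplication gives the Poisson kernel identity

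$$\Omega+\Omega^\top-I=\Omega^\top(I-\lambda^2S_0^\top S_0)\,\Omega.$$

The right-hand side dominates $\vartheta\,\Omega^\top\Omega$. Taking traces, we get $\|\Omega\|_F^2\le r/\vartheta$. Therefore

$$\|\Omega^\top C\|_F^2=\langle\Omega\Omega^\top,CC^\top\rangle\le\|\Omega\|\,\|\Omega\|_F\,\|CC^\top\|_F\le\vartheta^{-3/2}r^{1/2}\|X\|_F.\tag{17}$$

By (16), $\|(I-\lambda S_0)C\|_F\le2\vartheta$. Hence

$$\tfrac14\le\|C\|_F^2=\langle\Omega^\top C,\ (I-\lambda S_0)C\rangle\le2\vartheta\,\|\Omega^\top C\|_F.$$

Squaring and using (17) gives $\vartheta^{1/2}r^{1/2}\|X\|_F\ge2^{-6}$, which is the claim. □

## References

[1] R. Zhao, "The generalized multiplicative gradient method and its convergence rate analysis." arXiv:2207.13198, version of July 2023.

[2] T. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, vol. 30, no. 2, pp. 369–373, 1984.

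[3] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," in *Proc. COLT*, 2019.

[4] C.-M. Lin, H.-C. Cheng, and Y.-H. Li, "Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis." arXiv:2110.00747, 2021.

[5] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework." arXiv:2610.16335, 2026.

[6] R. Zhao and R. M. Freund, "Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier," *Math. Program.*, vol. 199, 2023.

[7] R. Jain and P. Yao, "A parallel approximation algorithm for positive semidefinite programming," in *Proc. FOCS*, 2011.

[8] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia, "Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver," in *Proc. SODA*, 2016.

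[9] R. Peng, K. Tangwongsan, and P. Zhang, "Faster and simpler width-independent parallel algorithms for positive semidefinite programming." arXiv:1201.5135, 2016.

[10] A. Jambulapati, J. Li, and K. Tian, "Robust sub-Gaussian principal component analysis and width-independent Schatten packing," in *Proc. NeurIPS*, 2020.

[11] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," in *Proc. NeurIPS*, 2023.

[12] Y. T. Lee and S. Padmanabhan, "An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints." arXiv:1903.01859, 2019.

[13] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, "Fast minimization of expected logarithmic loss via stochastic dual averaging," in *Proc. AISTATS*, 2024.

[14] E. Hazan, "Sparse approximate solutions to semidefinite programs," in *Proc. LATIN*, 2008.

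[15] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, pp. 329–357, 2003.

[16] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1704–1721, 2012.

[17] Y. T. Lee and H. Sun, "Constructing linear-sized spectral sparsification in almost-linear time," in *Proc. FOCS*, 2015.

[18] Z. Allen-Zhu and Y. Li, "Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU," in *Proc. ICML*, 2017.

[19] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, "A rank-1 sketch for matrix multiplicative weights," in *Proc. COLT*, 2019.

[20] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, no. 6, pp. 1135–1151, 1981.

[21] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

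[22] A. Montanari and S. Sen, "Semidefinite programs on sparse random graphs and their application to community detection," in *Proc. STOC*, 2016.

[23] U. Haagerup and P. de la Harpe, "The numerical radius of a nilpotent operator on a Hilbert space," *Proc. Amer. Math. Soc.*, vol. 115, no. 2, pp. 371–379, 1992.

[24] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[25] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[26] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Adv. Math.*, vol. 229, no. 3, pp. 1435–1515, 2012.

[27] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, no. 1, pp. 60–65, 2003.
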